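# Optimal Rates and Data-Dependent Smoothing in Window Censored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary semi-Markov process with $k$ states is watched through $n$ independent windows of length $T$. Alvarez (2005) fitted linear splines to the sojourn log-hazards by penalized likelihood and proved Hellinger consistency for preset knots. He left open the optimal rate and the effect of data-dependent smoothing. We prove strong consistency when the true hazards are merely bounded on the window. The knots and the penalty constant $\lambda$ may depend on the data in any way, provided that almost surely the gaps between knots vanish and $(\ln n/n)^2\ll\lambda\ll1$. For hazards between positive constants $a<b$, with exponential tails and roughness at most $L$, the suitably tuned estimator has squared Hellinger risk $O((\ln n/n)^{2/3})$. If also the transition probabilities are bounded away from zero, the minimax risk is asymptotic to
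$$\left\{\frac{k(k-1)Tb^2L}{192\pi^2}\right\}^{1/3}\left(\frac{\ln n}{n}\right)^{2/3},$$
so the logarithm is unavoidable. A second estimator attains this constant without knowledge of $L$.

*Keywords:* Semi-Markov process; window censoring; penalized likelihood; data-dependent knots; minimax risk; Pinsker constant.

## 1 Introduction

Imagine a machine that has been running for a long time, moving among finitely many working and repair states. An inspector who records it during $[0,T]$ sees neither the beginning of the first sojourn nor the end of the last. We model the machine as a stationary semi-Markov process and ask how well its law can be recovered from $n$ such records.

For renewal processes, nonparametric likelihood under this scheme was studied by Vardi (1982) and Soon and Woodroofe (1996); Gill and Keiding (2010) give a survey. For right censored semi-Markov data with observed durations, Bladt and Lemvig (2026) obtain pointwise normality and uniform consistency of piecewise constant intensity estimators.

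The closest work is Alvarez (2005). He maximizes the full stationary likelihood over sieves of log-linear splines with bounded height and roughness. Assuming continuous log-hazards and exponential tails, he proves strong Hellinger consistency with $O(n^{1-\varepsilon})$ equally spaced knots. His argument gives no rate of decrease for the error, and it does not allow the smoothing to depend on the data. We know of no later solution to either problem in this model.

We improve his theorem in three ways.

1. Consistency holds for all hazards bounded on $(0,T]$, with arbitrary finite-mean tails. Under mild limiting conditions the knots and the penalty constant may depend on the data, and the fitted parameters need no bounds (Theorem 4.2).
2. For bounded log-hazards with exponential tails and finite roughness, the suitably tuned estimator converges at the rate $(\ln n/n)^{1/3}$ (Theorem 4.3).
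3. This rate is optimal. With transition probabilities bounded below, we find the minimax risk including its constant (Theorem 5.1).

The exact constant is attained by a separate estimator. We do not claim that penalized likelihood attains it.

Section 2 gives the likelihood and Section 3 the estimators. Sections 4 and 5 state the results. Section 6 derives consistency and the rate from a uniform likelihood inequality. That inequality and the minimax theorem are proved in the Appendix.

## 2 Windows from a stationary semi-Markov process

### 2.1 Construction and likelihood

Let $k\ge2$, and let $e=(i,j)$ range over the $K=k(k-1)$ ordered pairs of distinct states. The parameter space $\mathcal A$ consists of all $\eta=(\theta,(F_e))$ of the following kind. The transition matrix $\theta$ is irreducible with zero diagonal. Each sojourn law $F_e$ has a finite mean $\mu_e$, and its survival function satisfies $\bar F_e(x)=\exp(-\int_0^xh_e)>0$ for $x\le T$. We put $v_e=\ln h_e$.

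Let $(\pi_i)$ be the stationary law of $\theta$. The stationary process enters $i$ at rate $\nu_i=\pi_i/\sum_{r,j}\pi_r\theta_{rj}\mu_{rj}$, and jumps from $i$ to $j$ at rate $\nu_{ij}=\nu_i\theta_{ij}$. Define the *factors*
$$G_{ij}=\nu_{ij}\bar F_{ij},\qquad q_{ij}=\theta_{ij}h_{ij}\bar F_{ij},\qquad S_i=\sum_j\theta_{ij}\bar F_{ij},\qquad z_i=\sum_j\int_T^\infty G_{ij}.$$

A window shows $\tau$ jumps, states $j_0,\dots,j_\tau$, and durations $x_0,\dots,x_\tau$ with sum $T$. Put $e_l=(j_l,j_{l+1})$. The sojourns with $0<l<\tau$ are *complete*, and sums and products over $l$ refer to these. Let $\mathfrak m$ be counting measure in $\tau$ and the states, times Lebesgue measure in $x_0,\dots,x_{\tau-1}$. The density of a window is
$$p_\eta=z_{j_0}1(\tau=0)+G_{e_0}(x_0)\prod_lq_{e_l}(x_l)\,S_{j_\tau}(x_\tau)\,1(\tau>0).\tag{1}$$
This is the likelihood of Alvarez (2005), with the no-jump term in the integrated form that his stationary initial law requires. The expected number of complete sojourns of type $(i,j)$ with length in $dx$ is $g_{ij}(x)dx$, where
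$$g_{ij}(x)=(T-x)\nu_iq_{ij}(x).\tag{2}$$
The Hellinger distance is $d(\eta,\tilde\eta)=\|\sqrt{p_\eta}-\sqrt{p_{\tilde\eta}}\|$. It dominates the total variation distance. Unmarked norms are $L^2$ norms, and unmarked integrals in $x$ are over $(0,T)$.

### 2.2 Immediate bounds

Fix $\tau=t$ and one of the at most $k^{t+1}$ state sequences. Under $\mathfrak m$, one duration has marginal density $(T-x)^{t-1}/(t-1)!$, and two have density $(T-x-y)_+^{t-2}/(t-2)!$. Summing over $t$ gives, for $B\ge1$ and $\phi\ge0$,
$$\begin{aligned}
\int_{\tau>0}B^\tau\{\phi(x_0)+\phi(x_\tau)\}\,d\mathfrak m&\le C_B\int\phi,\\
\int B^\tau\sum_l\phi(x_l)\,d\mathfrak m&\le C_B\int(T-x)\phi,\\
\int B^\tau\sum_{l<l'}\phi(x_l)\phi(x_{l'})\,d\mathfrak m&\le C_B\Big(\int\phi\Big)^2.
\end{aligned}\tag{3}$$

Call any function of the form (1), with arbitrary nonnegative factors, a *product*. If two products have factors bounded by $M$, then telescoping and (3) give
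$$\begin{aligned}\|\sqrt p-\sqrt{\tilde p}\|\le C_M\Big[&\sum_e\Big\{\|G_e^{1/2}-\tilde G_e^{1/2}\|+\|\sqrt{T-x}\,(q_e^{1/2}-\tilde q_e^{1/2})\|\Big\}\\&+\sum_i\Big\{\|S_i^{1/2}-\tilde S_i^{1/2}\|+|z_i^{1/2}-\tilde z_i^{1/2}|\Big\}\Big].\end{aligned}\tag{4}$$

Finally, suppose that $\eta$ and $\tilde\eta$ have the same $\theta$ and the same conditional sojourn laws beyond $T$. Put $|\tilde h-h|_1=\max_e\int|\tilde h_e-h_e|$. In passing from $\eta$ to $\tilde\eta$, the logarithms of $\bar F_e,\mu_e,\nu_i,S_i$ change by at most $|\tilde h-h|_1$. Those of $G_e$ and $z_i$ change by at most twice as much. Write $p_\eta=p^\circ_\eta\prod_lh_{e_l}(x_l)$, where $p_\eta^\circ$ omits the hazard terms. On the paths that $\theta$ allows,
$$|\ln p^\circ_{\tilde\eta}-\ln p^\circ_\eta|\le2(1+\tau)|\tilde h-h|_1.\tag{5}$$

## 3 Penalized likelihood with data-dependent splines

We use Alvarez's penalty
$$R(\eta)=\sum_eR_e,\qquad R_e=\int_0^T\Big(\frac{d\ln h_e}{d\ln x}\Big)^2dx=\int_0^T(xv_e')^2dx.$$
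It is infinite unless every $v_e$ is locally absolutely continuous on $(0,T]$.

Let $\mathbb P_n$ denote the average over the windows, and put $\ell_n(\eta)=\mathbb P_n\ln p_\eta$. Let a family $\mathcal S_n\subset\{R<\infty\}$ and a number $\lambda_n\ge0$ be given, both possibly depending on the data. The estimator $\hat\eta_n$ is any point of $\mathcal S_n$ that maximizes $\ell_n-\lambda_nR$ to within $1/n$. It is arbitrary if the supremum is infinite.

Given knots $0<t_1<\dots<t_m=T$, which may differ between transitions, the *spline family* consists of all $\eta$ whose log-hazards are continuous, linear in $\ln x$ between knots, and constant on $(0,t_1]$ and $[T,\infty)$. Neither $\theta$ nor the coefficients are restricted further.

**Definition 3.1.** Let $0<\Delta\le1$ and $t_0=0$. The knots are *$\Delta$-fine* if $t_{r+1}\le\max\{\Delta^2,(1+\Delta)t_r\}$ for every $r$.

Let $\eta_0$ be the true parameter, with transition matrix $\theta_0$, density $p_0$ and law $P_0$. Call $\eta$ *regular* if its matrix is $\theta_0$ and its log-hazards are Lipschitz, constant near $0$, and constant on $[T',\infty)$ for some $T'<T$.

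**Definition 3.2.** The families $\mathcal S_n$ are *approximating* if, for each regular $\eta$, almost surely there are $\eta_n\in\mathcal S_n$ with $\theta_n\to\theta_0$, $\max_e\|v_{n,e}-v_e\|_\infty\to0$ and $R(\eta_n)=O(1)$.

Interpolation shows that spline families are approximating whenever $\max_r(t_{r+1}-t_r)\to0$ almost surely, however the knots were chosen.

## 4 Consistency and rates

Rates for penalized density and hazard estimators from ordinary samples are given by Cox and O'Sullivan (1990) and van de Geer (2000). Huang and Su (2021) treat penalized splines in concave models. Hou, Zhao, Li and van der Laan (2026) treat log-spline densities with knots at the data and a bound on total variation.

These results do not directly cover (1), in which stationarity and the last sojourn couple the transitions. Moreover, the weight $x^2$ in $R$ vanishes at the origin. A ball $\{R\le L\}$ therefore contains sojourn laws concentrated at arbitrarily small times, and these do not form a totally bounded set in Hellinger distance.

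We obtain an inequality that nevertheless holds on all of $\mathcal A$. As in Einmahl and Mason (2005) for kernel estimators, uniformity is what permits data-dependent smoothing. Put
$$\varepsilon_n=(\ln n/n)^{1/3},\qquad \varpi=\min_iP_0(\tau>0,\ j_1=i),$$
where $n\ge2$. Irreducibility gives $\varpi>0$.

**Theorem 4.1.** *Suppose that the true hazards are at most $b$ on $(0,T]$. With probability at least $1-Cn^{-2}$, every $\eta\in\mathcal A$ satisfies*
$$\ell_n(\eta)-\ell_n(\eta_0)\le-c\,d^2(\eta,\eta_0)+C\{1+R(\eta)\}^{1/3}\varepsilon_n^2.\tag{6}$$
*The constants $c,C>0$ depend only on $k,T,b$ and a lower bound for $\varpi$.*

**Theorem 4.2.** *Suppose that the true hazards are bounded on $(0,T]$ and that the $\mathcal S_n$ are approximating. Suppose that almost surely $\lambda_n\to0$ and one of the following holds:*

*(i) $\lambda_nn^2/\ln^2n\to\infty$;*

*(ii) $\sup_{\mathcal S_n}R=o(n^2/\ln^2n)$.*

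*Then $d(\hat\eta_n,\eta_0)\to0$ and $\hat\theta_n\to\theta_0$ almost surely.*

Alvarez's theorem is a case of (ii) with $\lambda_n=0$. His sieves have $m=O(n^{1-\varepsilon})$ equally spaced knots and log-hazards of size $O(\ln m)$. Hence $R=O(m^2\ln^2m)$ on them, even if his roughness constraint is deleted. In Theorem 4.2 the true hazards may also vanish or jump, and the true tails need not be exponential.

**Theorem 4.3.** *Suppose that the true hazards lie in $[a,b]$ with $a>0$, that they are constant on $[T,\infty)$, and that $R(\eta_0)\le L$. Let $\mathcal S_n$ be the spline family on $\Delta_n$-fine knots. The knots, $\Delta_n$ and $\lambda_n>0$ may all depend on the data. With probability at least $1-Cn^{-2}$,*
$$d^2(\hat\eta_n,\eta_0)\le C\Big(\lambda_n+\frac{\ln n}{n\sqrt{\lambda_n}}+\Delta_n^2\Big).\tag{7}$$
*Here $C$ depends only on $k,T,a,b,L$ and a lower bound for $\varpi$.*

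In particular, let $\lambda_n/\varepsilon_n^2$ stay between two positive constants, and let $\Delta_n/\varepsilon_n$ stay below a constant. Then $Ed^2(\hat\eta_n,\eta_0)=O(\varepsilon_n^2)$, and $d(\hat\eta_n,\eta_0)=O(\varepsilon_n)$ almost surely.

## 5 The minimax risk

Fix $0<a<b$ and $0<\vartheta\le1/(k-1)$. Let $\mathcal B$ be the set of parameters with $\theta_e\ge\vartheta$ and $a\le h_e\le b$ on $(0,\infty)$ for every $e$. Let $\mathcal C(L)$ consist of those $\eta\in\mathcal B$ with $R(\eta)\le L$ whose hazards are continuous on $[0,\infty)$ and constant on $[T,\infty)$.

**Theorem 5.1.** *For every $L>0$,*
$$\lim_{n\to\infty}\varepsilon_n^{-2}\inf_{\hat P}\sup_{\eta\in\mathcal C(L)}E_\eta d^2(\hat P,P_\eta)=\Gamma(L):=\Big\{\frac{k(k-1)Tb^2L}{192\pi^2}\Big\}^{1/3}.$$
*The infimum is over all estimators of the law of a window. There is a sequence of $\mathcal A$-valued estimators, depending on $a,b,\vartheta$ but not on $L$, that attains the limit for every $L$.*

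Since $\varpi$ is bounded below on $\mathcal B$, the rate of Theorem 4.3 is minimax on $\mathcal C(L)$.

The proof shows where the logarithm comes from. In log-time, $\sqrt{xg_e(x)}$ is observed with noise of nearly constant variance, and $R$ bounds its unweighted Sobolev seminorm. All scales from $n^{-2/3}$ to $1$ then contribute equally, and they fill an interval of length $\frac23\ln n$.

## 6 Proofs of consistency and of the rate

We take Theorem 4.1 and Lemma A.2 from the Appendix. On the event of Theorem 4.1, every $\eta\in\mathcal S_n$ satisfies
$$c\,d^2(\hat\eta_n,\eta_0)\le\ell_n(\eta_0)-\ell_n(\eta)+\lambda_nR(\eta)+C\varepsilon_n^2+\big\{CR(\hat\eta_n)^{1/3}\varepsilon_n^2-\lambda_nR(\hat\eta_n)\big\}.\tag{8}$$
For $\lambda_n>0$, maximizing over the value of $R(\hat\eta_n)$ bounds the term in braces by $C\varepsilon_n^3/\sqrt{\lambda_n}$.

*Proof of Theorem 4.2.* We first find a regular $\eta$ with $E_0\ln(p_0/p_\eta)$ arbitrarily small. Beyond $T$, replace each true sojourn law by the exponential tail with the same mean residual life $\varrho_e$. This leaves $p_0$ unchanged. Next replace $h_{0,e}$ by $h_{0,e}\vee u$ on $(0,T]$, with $u>0$ small. By (5), the log-density falls by at most $2(1+\tau)uT$.

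Now approximate the bounded function $\ln(h_{0,e}\vee u)$ in $L^1(0,T)$ by uniformly bounded Lipschitz functions that are constant near $0$ and equal to $-\ln\varrho_e$ near $T$. By (3) and (5), the resulting change in the log-density tends to zero in $L^1(P_0)$. This gives the required $\eta$.

Take $\eta_n$ as in Definition 3.2. Its means, tail integrals and stationary probabilities converge to those of $\eta$. Each factor of $p_{\eta_n}$ is therefore at least $1-o(1)$ times that of $p_\eta$, uniformly on $(0,T]$. By the strong law, almost surely
$$\limsup_n\{\ell_n(\eta_0)-\ell_n(\eta_n)\}\le E_0\ln(p_0/p_\eta).$$
By the Borel–Cantelli lemma, (8) holds for all large $n$. Its term in braces has nonpositive upper limit under (i) or (ii). Thus $d(\hat\eta_n,\eta_0)\to0$.

To recover $\theta$, let $V$ be uniform on $(0,T/2)$ and independent of the path, and put $E_i=\{x_0<T/2,\ j_1=i\}$. Under any $\eta\in\mathcal A$,
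$$\theta_{ij}=P(x_1\le V,\,j_2=j\mid E_i)+P(x_1>V\mid E_i)\,P(j_1=j\mid x_0<T/2,\,j_0=i).$$
Indeed, the three probabilities are $\theta_{ij}EF_{ij}(V)$, $ES_i(V)$ and $\theta_{ij}E\bar F_{ij}(V)/ES_i(V)$. The conditioning events have positive $P_0$-probability, so $|\theta_{ij}-\theta_{0,ij}|\le Cd(\eta,\eta_0)$. ∎

*Proof of Theorem 4.3.* Fix a transition with true log-hazard $v$, and let $t$ be the last knot not exceeding $\Delta_n^2$. Let $v^*$ be the spline that interpolates $v$ at the knots in $[t,T]$ and is constant outside this interval. Then $\ln a\le v^*\le\ln b$.

Consecutive knots in $[t,T]$ have ratio at most $1+\Delta_n$. On the interval $I$ between two of them, Cauchy–Schwarz in the variable $\ln x$ gives
$$\int_I(xv^{*\prime})^2\le2\int_I(xv')^2,\qquad\int_I(v^*-v)^2\le\Delta_n^2\int_I(xv')^2.$$
With transition matrix $\theta_0$, we obtain $\eta^*\in\mathcal S_n$ such that $R(\eta^*)\le2L$ and $\sum_e\|v_e^*-v_{0,e}\|^2\le C\Delta_n^2$.

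Since $\eta^*$ depends on the data, its likelihood needs a uniform lower bound. Put $p^\dagger=p_0^2/p_{\eta^*}$, with $0/0=0$. This is a product with bounded factors. The square roots of its function-valued factors have derivatives bounded by $C\sum_e(1+|v_{0,e}'|+|v_e^{*\prime}|)$. Hence $p^\dagger$ belongs to the class $\mathcal P(M,1)$ of Appendix A, for a fixed $M$.

By (5), $|\ln(p_0/p_{\eta^*})|\le C(1+\tau)$. Using (3) and (5) again,
$$\int p^\dagger d\mathfrak m-1=\int\frac{(p_0-p_{\eta^*})^2}{p_{\eta^*}}d\mathfrak m\le\int_{p_0>0}C^{1+\tau}\ln^2\frac{p_0}{p_{\eta^*}}\,d\mathfrak m\le C\Delta_n^2.$$
Lemma A.2 now gives, outside an event of probability $Cn^{-3}$,
$$\ell_n(\eta_0)-\ell_n(\eta^*)=\mathbb P_n\ln(p^\dagger/p_0)\le C(\Delta_n^2+\varepsilon_n^2).$$
Insert this in (8), and use $\varepsilon_n^2\le\lambda_n+\varepsilon_n^3/\sqrt{\lambda_n}$. ∎

# Appendix

## A The likelihood inequality

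Assume that the true hazards are at most $b$ on $(0,T]$. The true means are then at least $\{1-\exp(-bT)\}/b$. Hence all factors of $p_0$ are bounded, and $p_0\le C^{1+\tau}$.

We cut the factors of $p_\eta$ at a fixed height. The bounded part is controlled by entropy, and the excess by a counting argument. Probabilities are outer probabilities where necessary.

### A.1 Bounded factors

We use Theorem 1 of Wong and Shen (1995).

**Theorem A.1.** *There are absolute constants $c_1,\dots,c_4>0$ with the following property. Let $\mathcal F$ be a class of densities whose square roots have $L^2$ bracketing entropy $H(u)$. If*
$$\int_{t^2/2^8}^{\sqrt2t}H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,t^2,$$
*then, with probability at least $1-4\exp(-c_2nt^2)$, every $p\in\mathcal F$ with $\|\sqrt p-\sqrt{p_0}\|\ge t$ satisfies $\mathbb P_n\ln(p/p_0)\le-c_1t^2$.*

We also use the fact that monotone functions with values in $[0,1]$ have bracketing entropy at most $C/u$ in $L^2(Q)$, uniformly over probability measures $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

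For $M,L\ge1$, let $\mathcal P(M,L)$ be the set of products with $z_i\le M$ in which each of $\sqrt{G_e},\sqrt{q_e},\sqrt{S_i}$ is a locally absolutely continuous function $y$ satisfying
$$0\le y\le\sqrt M,\qquad\int\{x(y')_+\}^2\le ML.\tag{9}$$
Put $Z(p)=\int p\,d\mathfrak m$ and $A(p)=2-2\int\sqrt{pp_0}\,d\mathfrak m$.

**Lemma A.2.** *With probability at least $1-C_Mn^{-3}$, every $p\in\mathcal P(M,L)$ satisfies*
$$\mathbb P_n\ln\frac p{p_0}\le C_ML^{1/3}\varepsilon_n^2+\begin{cases}-c_1A(p)/4,&Z(p)\le1,\\ \ln Z(p),&Z(p)>1.\end{cases}$$

*Proof.* Constants may depend on $M$. Let $u\le1/2$, $\delta=Tu^2$ and $J=\ln(T/\delta)$, and let $y$ satisfy (9). On $(0,\delta)$, the single bracket $[0,\sqrt M]$ has size $Cu$.

By Cauchy–Schwarz, the positive variation of $\sqrt x\,y(x)$ on $[\delta,T]$ is at most $\sqrt{MLJ}+\sqrt{MT}$. So this function is a difference of two monotone functions bounded by $C\sqrt{LJ}$. Bracket them to accuracy $u/\sqrt J$ in $L^2(Q)$, where $Q(dx)=dx/(Jx)$. Division by $\sqrt x$ gives brackets for $y$ of size $Cu$ in $L^2(dx)$, which we truncate to $[0,\sqrt M]$.

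By (4), the square roots of the members of $\mathcal P(M,L)$ therefore have bracketing entropy
$$H(u)\le C\sqrt L\,u^{-1}\ln(2+1/u).\tag{10}$$

Put $t_0=C_0L^{1/6}\varepsilon_n$, with $C_0\ge1$ large. Since $p\le M^{1+\tau}$, Markov's inequality gives, with probability at least $1-\exp(-n)$,
$$\sup_p\mathbb P_n\ln(p/p_0)\le1+\ln\int M^{1+\tau}d\mathfrak m.\tag{11}$$
As $A(p)\le2$, this proves the lemma when $t_0>1/2$.

Otherwise, adjoin an atom to the sample space, and let $p_0$ vanish there. Let $\bar p$ equal $(1-t_0^2)p/\{Z(p)\vee1\}$ on paths, with its remaining mass at the atom. Then $\bar p$ is a density, and $\|\sqrt{\bar p}-\sqrt{p_0}\|\ge t_0$. These densities still satisfy (10), because only two more numbers in $[0,1]$ need to be bracketed.

For $t_0\le t\le\sqrt2$, the entropy integral is at most $CL^{1/4}\sqrt{t\ln n}$. This is at most $c_4\sqrt nt^2$ when $C_0$ is large. Apply Theorem A.1 at $t=t_0,2t_0,4t_0,\dots$. The exceptional probabilities sum to at most $Cn^{-3}$, and outside the exceptional event
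$$\mathbb P_n\ln(p/p_0)\le-\tfrac{c_1}4\|\sqrt{\bar p}-\sqrt{p_0}\|^2+\ln\{Z(p)\vee1\}+2t_0^2.$$
Finally, $\bar p\le p$ on paths, so $\|\sqrt{\bar p}-\sqrt{p_0}\|^2\ge A(p)$. ∎

### A.2 Large factors

Fix $e$. Let $N$ be one of two point processes on $(0,T)$, pooled over the windows:

- the complete sojourn times of type $e$, with weight $w(x)=T-x$;
- the first jump times of type $e$, with weight $w(x)=1$.

Put $\Lambda(dx)=nw(x)dx$. If one window has $N_1$ points in a Borel set $U$, then $\exp(N_1)-1\le N_1\exp(\tau)$. By (3) and independence,
$$E_0\exp N(U)\le\exp\{C_1\Lambda(U)\}.\tag{12}$$

Let $\mathcal F_L$ be the set of positive, locally absolutely continuous $f$ on $(0,T]$ such that $\int f\le1$ and $\int(x\psi)^2\le L$, where $\psi=\{(\ln f)'\}_+$. If $xL/(L+x)\le y\le x$, then $\int_y^x\psi\le\{L(1/y-1/x)\}^{1/2}\le1$, and so $f(y)\ge f(x)/3$. Integrating over these $y$ gives
$$f(x)\le3(L+x)/x^2.\tag{13}$$

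**Lemma A.3.** *Let $1\le L\le4n^3$. With probability at least $1-Cn^{-3}$, for all $f\in\mathcal F_L$ and $M\ge1$,*
$$\frac1n\int\ln_+\frac fM\,dN\le\frac CM\int(f-M)_+w+CL^{1/3}\varepsilon_n^2.$$
*The constant $C$ does not depend on $M$ or $L$.*

*Proof.* Put $\phi=\ln_+(f/M)$ and $r_0=\lceil(Ln/\ln n)^{1/3}\rceil$. For $r\ge r_0$, define $y_r$ by $\Lambda(0,y_r]=r^{3/2}/\sqrt{r_0}$, with $y_r=T$ when there is no solution. Put
$$I_r=(y_r,y_{r+1}],\qquad m_r=\{(r+1)^{3/2}-r^{3/2}\}/\sqrt{r_0}.$$
Then $\sqrt{r/r_0}\le m_r\le3\sqrt{r/r_0}$. Also $\Lambda(I_r)\le m_r$, with equality if $I_{r+1}$ is nonempty.

In each $I_r$ with $r>r_0$, retain the first $\lceil(C_1+1)m_r\rceil$ points, or all of them if there are fewer. Discard every other point, and let $N_0$ be the number discarded. Then
$$N_0\le N(0,y_{r_0+1}]+\max_{\mathcal I}\sum_{r\in\mathcal I}\{N(I_r)-(C_1+1)m_r\},$$
where $\mathcal I$ ranges over sets of indices $r>r_0$ of nonempty cells. Exponentiate, bound the maximum by a sum, and apply (12). This gives
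$$E_0\exp N_0\le\exp(3C_1r_0)\prod_{r>r_0}\{1+\exp(-m_r)\}\le\exp(Cr_0).$$
Thus, outside an event of probability $Cn^{-3}$, we have $N_0\le Cr_0$ and, by (3), no point lies in $(0,n^{-4})$. By (13), the discarded points then contribute at most $Cr_0\ln n\le CnL^{1/3}\varepsilon_n^2$ to $\int\phi\,dN$.

For $y<x$ we have $\phi(x)\le\phi(y)+\int_y^x\psi$. For each retained $x\in I_r$, average this inequality over $y\in I_{r-1}$ with respect to $\Lambda$. There are at most $Cm_{r-1}$ such points. Moreover, $m_{r-1}\le C(nx/r_0)^{1/3}$ on $I_{r-1}\cup I_r$, and $y_{r_0}\ge cr_0/n$ if any point is retained. The retained points therefore contribute at most
$$C\int\phi\,d\Lambda+C\int_{cr_0/n}^T(nx/r_0)^{1/3}\psi(x)\,dx\le C\int\phi\,d\Lambda+C\sqrt{Ln/r_0},$$
by Cauchy–Schwarz. The last term is at most $CnL^{1/3}\varepsilon_n^2$, and $\phi\le(f-M)_+/M$. ∎

### A.3 Proof of Theorem 4.1

Let $M\ge1$ be a constant to be chosen. Intersect the events of Lemmas A.2 and A.3 over all the point processes $N$ and all powers of two $L\le4n^3$. The exceptional probability is at most $C_Mn^{-2}$.

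Suppose that $R(\eta)\le n^3$, and let $L$ be the least power of two with $L\ge1+R(\eta)$. Let $p^M$ be the product obtained from $p_\eta$ by replacing $G_e,q_e$ with $G_e\wedge M,q_e\wedge M$. The functions $G_e$ and $S_i$ decrease, and $(\ln q_e)'\le v_e'$. Hence $p^M\in\mathcal P(M,L)$, and each nonzero $G_e$ or $q_e$ lies in $\mathcal F_L$. The two lemmas give
$$\ell_n(\eta)-\ell_n(\eta_0)\le-\frac{c_1}4A(p^M)+\frac CMX+C_ML^{1/3}\varepsilon_n^2,\tag{14}$$
where
$$X=\sum_e\int\big\{(G_e-M)_++(T-x)(q_e-M)_+\big\}\le1+kT.$$
Since $p^M\le p_\eta$ and $A(p)=\|\sqrt p-\sqrt{p_0}\|^2+1-Z(p)$,
$$A(p^M)\ge\max\{d^2(\eta,\eta_0),\ 1-Z(p^M)\}.\tag{15}$$

We claim that $X\le CA(p^M)$, with $C$ independent of $M$. If $d(\eta,\eta_0)\ge\varpi/2$, this follows from (15). Otherwise $\int_0^T\sum_jG_{ji}\ge\varpi/2$ for each $i$, and monotonicity gives
$$\int_0^{T-x}\sum_jG_{ji}\ge\frac{\varpi(T-x)}{2T}.$$
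Now $1-Z(p^M)=E_\eta(1-p^M/p_\eta)$. Keeping only the truncation of the first factor, and then only that of the second, we find
$$1-Z(p^M)\ge\sum_e\int(G_e-M)_+,\qquad1-Z(p^M)\ge\frac\varpi{2T}\sum_e\int(T-x)(q_e-M)_+.$$
This proves the claim. Choose $M$ so large that $CX/M\le c_1A(p^M)/8$ in (14). Then (15) gives (6).

It remains to treat $n^3<R(\eta)<\infty$. Outside a further event of probability $Cn^{-3}$, there are at most $Cn$ points in all, none is below $n^{-4}$, and (11) holds for all products with factors at most $M$. By (13), the left side of (6) is then at most $C\ln R(\eta)$. Since $d^2\le2$ and $R(\eta)^{1/3}\varepsilon_n^2\ge cR(\eta)^{1/9}$, inequality (6) follows. ∎

## B The minimax risk

The filter and the least favourable variances below are those of Pinsker (1980). Nussbaum (1996) obtained a Pinsker constant for Hellinger loss in density estimation. We take square roots of binned counts as in Brown et al. (2010), and we derive the lower bound from the van Trees inequality as in Belitser and Levit (1995). The work here is to reduce the window experiment to a problem in log-time to which these ideas apply.

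Put $\beta=n^{-1/3}$, and consider the grid $T\exp(-r\beta)$, $r=0,1,\dots$. Let $\delta$ and $s$ be the largest grid points not exceeding $n^{-2/3}$ and $(\ln n)^{-1/4}$, respectively. Then
$$J=\ln(s/\delta)\sim\tfrac23\ln n.$$
Put $\omega_r=\pi r/J$, and take $n$ so large that $\delta<s\le\min(T,1)/2$. All remainders are uniform over the parameter class under discussion.

### B.1 A local expansion

On $\mathcal B$, the factors, the rates $\nu_e$ and the functions $g_e/(T-x)$ are bounded above and away from zero. Regard
$$\Phi(\eta)=\big((\sqrt{g_e}),(G_e),(\nu_e),(z_i)\big)$$
as a point of a Hilbert sum of copies of $L^2(0,T)$ and $\mathbb R$. Let $D(\eta,\tilde\eta)$ be the norm of $\Phi(\eta)-\Phi(\tilde\eta)$ after the components $\sqrt{g_e}$ are restricted to $(s,T)$.

For $\rho=(\rho_e)$ supported in $(0,s)$, put $\|\rho\|^2=\sum_e\int\rho_e^2$ and
$$U_\eta\rho=\sqrt{p_\eta}\sum_l\rho_{e_l}(x_l).$$

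**Lemma B.1.** *Let $\eta,\tilde\eta\in\mathcal B$.*

*(a) $\|U_\eta\rho\|^2=\{1+O(s)\}\sum_e\int\rho_e^2g_e$.*

*(b) If $\rho_e=(\sqrt{\tilde g_e/g_e}-1)1_{(0,s)}$, then*
$$\|\sqrt{p_{\tilde\eta}}-\sqrt{p_\eta}-U_\eta\rho\|\le C\{\sqrt s\|\rho\|+D(\eta,\tilde\eta)\}.$$

*(c) Suppose instead that $\tilde\theta=\theta$ and $\sqrt{\tilde h_e}=(1+\rho_e)\sqrt{h_e}$, with $\rho$ supported in $(0,s)$. Then each of*
$$\|\sqrt{\tilde g_e}-(1+\rho_e)\sqrt{g_e}\|,\qquad D(\eta,\tilde\eta),\qquad\|\sqrt{p_{\tilde\eta}}-\sqrt{p_\eta}-U_\eta\rho\|$$
*is at most $C\sqrt s\|\rho\|$.*

*Proof.* (a) The diagonal terms of the square are given by (2). By (3), the other terms contribute at most $C(\sum_e\int|\rho_e|)^2\le Cs\|\rho\|^2$ in absolute value.

(b) Let $p=p_\eta\prod_l\{1+\rho_{e_l}(x_l)\}^2$. Use $S_i=\sum_jG_{ij}/\nu_i$ and $q_{ij}=g_{ij}/\{(T-x)\nu_i\}$ in (4). This gives $\|\sqrt{p_{\tilde\eta}}-\sqrt p\|\le CD(\eta,\tilde\eta)$. Since $\rho$ is bounded,
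$$|\sqrt p-\sqrt{p_\eta}-U_\eta\rho|\le C^{1+\tau}\sum_{l<l'}|\rho_{e_l}(x_l)\rho_{e_{l'}}(x_{l'})|.$$
By (3), the right side has norm at most $C\|\rho\|^2\le C\sqrt s\|\rho\|$.

(c) Here $|\tilde h-h|_1\le C\sqrt s\|\rho\|$. The estimates preceding (5) give the first two bounds. The third then follows from (a) and (b). ∎

### B.2 The upper bound

Let the true parameter be $\eta\in\mathcal C(L)$.

**Step 1: root histograms.** Fix $e$ and put $y=\sqrt{g_e}$. For each grid cell $I\subset(\delta,T]$, let $u_I$ be the positive multiple of $\sqrt{T-x}\,1_I$ with norm one. Take $n'$ windows, where $\lfloor sn\rfloor\le n'\le n$. Let $N_I$ count their complete sojourns of type $e$ with length in $I$, and put $m_I=EN_I=n'\int_Ig_e$. Define
$$Y=\sum_I\sqrt{N_I/n'}\,u_I,\qquad\bar y=\sum_I\sqrt{m_I/n'}\,u_I.$$

On $I$, the constant $\bar y/\sqrt{T-x}$ lies between the extreme values of $y/\sqrt{T-x}$. The derivative of the latter function is bounded by $C(1+|v_e'|)$, and $|I|\le C\beta x$ on $I$. Hence $\|\bar y-y\|^2_{(\delta,T)}\le C\beta^2$.

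By (3), the first four moments of the count in $I$ from one window are at most $C\int_Ig_e$. Thus $E(N_I-m_I)^2\le Cm_I$ and $E(N_I-m_I)^4\le C(m_I+m_I^2)$. Since $(\sqrt N-\sqrt m)^4\le\min\{(N-m)^2,(N-m)^4/m^2\}$, we obtain
$$E(\sqrt{N_I}-\sqrt{m_I})^4\le C.\tag{16}$$
There are $O(\beta^{-1}\ln\ln n)$ cells in $(s,T)$. For $n'\ge n/2$, it follows that
$$E\|Y-y\|^2_{(s,T)}=o(\varepsilon_n^2).\tag{17}$$

On $(\delta,s)$, write $Y-y=\zeta+\tilde\zeta$, where
$$\zeta=\sum_I\frac{N_I-m_I}{2\sqrt{n'm_I}}\,u_I.$$
The term $\zeta$ is centred. Apply Lemma B.1(a) to the step function $\sum_I\langle f,u_I\rangle1_I/(2\sqrt{n'm_I})$. For every $f\in L^2(\delta,s)$, this gives
$$E\langle\zeta,f\rangle^2\le\{1+O(s)\}\|f\|^2/(4n').\tag{18}$$
For the remainder, use
$$\sqrt N-\sqrt m-\frac{N-m}{2\sqrt m}=-\frac{(\sqrt N-\sqrt m)^2}{2\sqrt m}$$
and $m_I\ge cn'\beta\inf I$. By (16),
$$E\|\tilde\zeta\|^2\le C\beta^2+\frac C{n'}\sum_I\frac1{m_I}\le C\beta^2+\frac C{n'^2\beta^2\delta}\le Cn^{-2/3}(\ln n)^{1/2}=o(\varepsilon_n^2).\tag{19}$$

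**Step 2: filtering.** Set aside $n_2=\lfloor sn\rfloor$ windows and compute $Y^{(2)}$ from them. Compute $Y^{(1)}$ from the rest. The functions
$$\phi_0=(Jx)^{-1/2},\qquad\phi_r=\sqrt{2/(Jx)}\cos\{\omega_r\ln(x/\delta)\}\quad(r\ge1)$$
form an orthonormal basis of $L^2(\delta,s)$. Apply Parseval's identity to the derivative of $\sqrt x\,y$ with respect to $\ln x$. Since $y^2\le Tb\nu_e$,
$$\sum_r\omega_r^2\langle y,\phi_r\rangle^2=\int_\delta^s\frac{y^2}4\Big(xv_e'+1-xh_e-\frac x{T-x}\Big)^2dx\le\frac{Tb\nu_eR_e}4+O(\sqrt s).$$
Define
$$y_\kappa=\sum_r(1-\kappa\omega_r)_+\langle Y^{(1)},\phi_r\rangle\phi_r.$$
The filter is a contraction, and $\sum_r(1-\kappa\omega_r)_+^2\le1+J/(3\pi\kappa)$. For $\kappa$ of exact order $\varepsilon_n$, (18) and (19) therefore give
$$E\|y_\kappa-y\|_{(\delta,s)}^2\le\frac{\kappa^2Tb\nu_eR_e}4+\frac J{12\pi\kappa n}+o(\varepsilon_n^2).$$

Use $\kappa/\sqrt{\nu_e}$ for transition $e$. Every mean is at least $1/b$, so $\sum_e\nu_e\le b$ and $\sum_e\sqrt{\nu_e}\le\sqrt{Kb}$. At the best $\kappa$, the total risk is at most $o(\varepsilon_n^2)$ plus
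$$\min_\kappa\Big\{\frac{\kappa^2TbL}4+\frac{J\sqrt{Kb}}{12\pi\kappa n}\Big\}=\Big(\frac{3KTb^2LJ^2}{256\pi^2n^2}\Big)^{1/3}\sim\Gamma(L)\varepsilon_n^2.\tag{20}$$

**Step 3: choosing the filter.** For each $e$, let $\hat\kappa$ minimize $\|y_\kappa-Y^{(2)}\|_{(\delta,s)}$ over the powers of $1+s$ in $[1/n,1]$. There are $O(\ln^2n)$ of these, and rounding to them changes (20) by a factor $1+O(s)$.

Put $a_\kappa=\|y_\kappa-y\|_{(\delta,s)}$ and
$$\Xi=\max_\kappa|\langle y_\kappa-y,Y^{(2)}-y\rangle|/a_\kappa,$$
with $0/0=0$. The definition of $\hat\kappa$ gives $a_{\hat\kappa}^2-a_\kappa^2\le2\Xi(a_{\hat\kappa}+a_\kappa)$. Thus $a_{\hat\kappa}\le a_\kappa+2\Xi$. Conditioning on the first sample, (18) and (19) give
$$E\Xi^2\le C(\ln n)^2/n_2+o(\varepsilon_n^2)=o(\varepsilon_n^2).$$

Let $\hat y_e$ equal $0$ on $(0,\delta)$, $y_{\hat\kappa}$ on $(\delta,s)$, and $Y^{(1)}$ on $(s,T)$. On $(0,s)$, truncate it to a fixed interval $[c_*,C_*]\subset(0,\infty)$ that contains all values of $\sqrt{g_e}$ on $(0,T/2)$ for parameters in $\mathcal B$. Truncation does not increase the error, and $(0,\delta)$ contributes $O(\delta)=o(\varepsilon_n^2)$. Consequently
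$$\sum_eE\|\hat y_e-\sqrt{g_e}\|^2\le\{\Gamma(L)+o(1)\}\varepsilon_n^2.\tag{21}$$

**Step 4: returning to a semi-Markov law.** Let $\hat z_i$ be the fraction of windows spent entirely in $i$. Let $\hat\nu_e$ be the number of jumps of type $e$ divided by $nT$. Put
$$\hat G_e(x)=\hat\nu_e-\frac1n\sum\frac{1(x_l\le x)}{T-x_l},$$
where the sum is over all complete sojourns of type $e$.

These estimators are unbiased, by stationarity and (2). By (3), the variance of $\hat G_e(x)$ is at most $Cn^{-1}[1+\ln\{T/(T-x)\}]$, which is integrable. So all three have mean squared norm error $O(1/n)$. Put $\hat\Phi=((\hat y_e),(\hat G_e),(\hat\nu_e),(\hat z_i))$.

Let $\mathcal B'$ be defined as $\mathcal B$, but with hazard bounds $a(c_*/C_*)^2$ and $b(C_*/c_*)^2$. Lemma B.1 applies to $\mathcal B'$ as well. Our estimator $\tilde\eta$ minimizes $\|\Phi(\cdot)-\hat\Phi\|$ over $\mathcal B'$ to within $1/n$. It can be chosen measurably from a countable set with dense image, and it does not involve $L$.

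For comparison, put $\rho_e=(\hat y_e/\sqrt{g_e}-1)1_{(0,s)}$, and multiply the true hazards by $(1+\rho_e)^2$. This gives a point $\eta^\circ\in\mathcal B'$. By Lemma B.1(c), (17) and (21), $E\|\Phi(\eta^\circ)-\hat\Phi\|^2=o(\varepsilon_n^2)$. The same then holds for $\tilde\eta$. Therefore $ED^2(\eta,\tilde\eta)=o(\varepsilon_n^2)$, and (21) holds with $\sqrt{\tilde g_e}$ in place of $\hat y_e$.

By Lemma B.1(a) and (b),
$$d(\tilde\eta,\eta)\le\{1+O(\sqrt s)\}\Big(\sum_e\|\sqrt{\tilde g_e}-\sqrt{g_e}\|^2\Big)^{1/2}+CD(\eta,\tilde\eta).$$
Hence $Ed^2(\tilde\eta,\eta)\le\{\Gamma(L)+o(1)\}\varepsilon_n^2$, uniformly on $\mathcal C(L)$.

### B.3 The lower bound

We use the van Trees inequality in the following form (Gill and Levit, 1995). Suppose that a smooth one-parameter model has Fisher information at most $I$. Let the prior have a $C^1$ density that vanishes at the ends of its interval of support and has Fisher information $I_0$. Then every estimator has Bayes quadratic risk at least $1/(I+I_0)$.

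**The submodel.** Fix $0<\gamma<1/2$ so small that $b_*=b/(1+2\gamma)^2$ satisfies $b_*(1-2\gamma)^2\ge a$. Let $\eta_*$ have $\theta_e=1/(k-1)$ and all hazards equal to $b_*$. Its rates are $\nu_e=b_*/K$. Put
$$g_*=\frac{Tb_*^2}K,\qquad\sigma^2=\frac1{4ng_*},\qquad\kappa^3=\frac{2K\sigma^2J}{3\pi(1-2\gamma)^3L}.$$
Then $\kappa$ is of exact order $\varepsilon_n$. For the indices $r$ with $\gamma\le\kappa\omega_r<1$, define
$$\psi_r=\sqrt{2/(Jx)}\sin\{\omega_r\ln(x/\delta)\}1_{(\delta,s)},\qquad\rho_e=\sum_r\xi_{er}\psi_r.$$
Choose a smooth odd function $\chi$ with $\chi(t)=t$ for $|t|\le\gamma$, $|\chi|\le2\gamma$ and $0\le\chi'\le1$. Let $\eta_\xi$ have the transition matrix of $\eta_*$ and hazards $b_*\{1+\chi(\rho_e)\}^2$. Then $\eta_\xi\in\mathcal B$, and $\eta_\xi\in\mathcal C(L)$ whenever $R(\eta_\xi)\le L$.

**The prior.** Let
$$\xi_{er}=\sigma_rZ_{er},\qquad\sigma_r^2=\sigma^2\{(\kappa\omega_r)^{-1}-1\}.$$
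The $Z_{er}$ are independent, with a common symmetric $C^1$ density supported on a bounded interval. This density has variance one and Fisher information at most $1+\gamma$; it is obtained by smoothly truncating and rescaling the normal density. Throughout the support of the prior,
$$|\xi|^2=\|\rho\|^2\le C\sigma^2J/\kappa\le C\varepsilon_n^2.\tag{22}$$

The sines vanish at $\delta$ and $s$, so $\int(x\rho_e')^2=\sum_r\xi_{er}^2(\omega_r^2+1/4)$. Consequently
$$R(\eta_\xi)\le\frac4{(1-2\gamma)^2}\sum_{e,r}\xi_{er}^2(\omega_r^2+1/4).$$
A Riemann sum bounds the mean of the right side by
$$\frac{4+o(1)}{(1-2\gamma)^2}\cdot\frac{K\sigma^2J}{\pi\kappa^3}\int_0^1(t-t^2)\,dt=\{1-2\gamma+o(1)\}L.$$
Its summands are independent, nonnegative and at most $C\sigma^2/\kappa^2=o(1)$. Its variance therefore tends to zero, and the prior probability that $\eta_\xi\in\mathcal C(L)$ tends to one.

**The information.** By (5), the score of one window for $\xi_{er}$ is
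$$2\sum_{l:\,e_l=e}\frac{\chi'(\rho_e)\psi_r}{1+\chi(\rho_e)}(x_l)+O\big((1+\tau)\sqrt s\big).$$
Differentiation under the integral is justified by a bound of the form $C^{1+\tau}$. Under $\eta_\xi$, we have $g_e=\{1+O(s)\}g_*\{1+\chi(\rho_e)\}^2$ on $(0,s)$. Lemma B.1(a) thus bounds the information in $n$ windows by $\{1+o(1)\}/\sigma^2$.

From now on, $E$ averages over both the prior and the data. Apply the van Trees inequality to each coordinate, conditionally on the others. For large $n$ and any estimator $\hat\xi$,
$$E|\hat\xi-\xi|^2\ge\frac{K\sigma^2}{1+\gamma}\sum_r(1-\kappa\omega_r)\sim\frac{(1-\gamma)^2}{1+\gamma}\cdot\frac{K\sigma^2J}{2\pi\kappa}.\tag{23}$$

**Passage to Hellinger loss.** We have $|\chi(t)-t|\le t^2/\gamma$ and
$$E\rho_e(x)^4\le C\{E\rho_e(x)^2\}^2\le C\varepsilon_n^4/(Jx)^2.$$
Hence $E\|\chi(\rho)-\rho\|^2\le C\varepsilon_n^4/(J^2\delta)=o(\varepsilon_n^2)$. Together with (22) and Lemma B.1(a) and (c), this yields
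$$E\|\sqrt{p_{\eta_\xi}}-\sqrt{p_{\eta_*}}-U_{\eta_*}\rho\|^2=o(\varepsilon_n^2).\tag{24}$$

Let $\hat P$ be any estimator, and let $\hat p$ be the density of its absolutely continuous part. Project $\sqrt{\hat p}-\sqrt{p_{\eta_*}}$ orthogonally onto the range of the linear map $\xi\mapsto U_{\eta_*}\rho$, and call the coefficients $\hat\xi$. By Lemma B.1(a),
$$d(\hat P,P_{\eta_\xi})\ge\{1-O(s)\}\sqrt{g_*}\,|\hat\xi-\xi|-\|\sqrt{p_{\eta_\xi}}-\sqrt{p_{\eta_*}}-U_{\eta_*}\rho\|.$$
This remains true when each coordinate of $\hat\xi$ is truncated to the support of its prior. After truncation, (22) shows that the event $\eta_\xi\notin\mathcal C(L)$ contributes only $o(\varepsilon_n^2)$ to the left side of (23). By (23), (24) and Minkowski's inequality,
$$\sup_{\eta\in\mathcal C(L)}E_\eta d^2(\hat P,P_\eta)\ge\frac{(1-\gamma)^2(1-2\gamma)}{1+\gamma}\Big(\frac{3KTb_*^2LJ^2}{256\pi^2n^2}\Big)^{1/3}-o(\varepsilon_n^2),$$
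uniformly in $\hat P$. Divide by $\varepsilon_n^2$, let $n\to\infty$, and then let $\gamma\to0$. The limit is $\Gamma(L)$, which completes the proof of Theorem 5.1. ∎
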